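# Minimax Regret for Smoothed Quantile Objectives: The Critical Smoothness Is One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantile of the return is a discontinuous objective, and a natural remedy is to average quantiles against a weight function. We determine how the choice of weight governs the cost of learning. We consider episodic tabular MDPs with $S$ states, $A$ actions, horizon $H$ and $T\ge SAH$ episodes, controlled by deterministic history-dependent policies. For every bounded weight, we give an algorithm with regret

$$\widetilde O\big(\Gamma\,H\sqrt{SAHT}\big),\qquad \Gamma=\max_{k\le\min\{S,\,(T/SAH)^{1/3}\}}\sqrt k\,\omega(1/k),$$

where $\omega$ measures how quickly the weight can increase. We prove a matching lower bound for every weight that is concave on a buffer $[\tau-\beta,\tau]\subset(0,1)$ and zero elsewhere. Consequently, a buffer that rises from its lower edge like a $\gamma$-th power can be learned at the risk-neutral rate if and only if $\gamma\ge1/2$. Below this threshold, the minimax regret is $\widetilde\Theta\big(H\min\{(SAH)^{(1+\gamma)/3}T^{(2-\gamma)/3},\,S^{1-\gamma}\sqrt{AHT}\}\big)$. The recently proposed lower-buffered quantile has $\gamma=0$ and is the most expensive case. The algorithm is a polynomial-time reduction from learning to planning in a known model.

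## 1 Introduction

Quantile objectives let a reinforcement learning (RL) agent optimize a chosen part of its return distribution. They are hard to learn, because a small error in the transition model can move a quantile by a large amount. Alipour-Vaezi, Zhong and Khodadadian [1] therefore plan with the *lower-buffered quantile*, the average of the quantiles at levels in $[\tau-\beta,\tau]$. They optimize it over deterministic history-dependent policies and obtain $\sqrt T$ regret.

Does smoothing make a quantile as easy to learn as a mean? The risk-neutral minimax regret is $\widetilde\Theta(H\sqrt{SAHT})$ [13, 25]. The bound in [1] is displayed as $H^2\sqrt{SAT}$, but its constant $c$ is required to grow like $\sqrt S$ up to logarithms. For a fixed buffer, that analysis bounds the regret in the buffered objective by $\widetilde O(\beta^{-1}H^2S\sqrt{AT})$. Bastani et al. [5] also have extra factors of $S$ for general weighted averages of quantiles, and they suggest that these may be removable.

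We show that the answer depends on how the weight rises at the lower edge of the buffer. With a flat buffer, the extra $\sqrt S$ is unavoidable, and regret grows like $T^{2/3}$ until $T=S^4AH$. With a semicircular or triangular weight on the same interval, the risk-neutral rate is attainable for every $T\ge SAH$. We also determine all the intermediate rates.

**Contributions.**

- **An upper bound for every bounded weight.** The bound depends on a one-sided modulus of continuity. It has no burn-in term and needs no margin or density assumption (Theorem 1).
- **A matching lower bound for every concave buffer.** It holds for each fixed buffer and identifies $1/2$ as the critical exponent (Theorem 2 and Corollary 1).
- **A stabilization procedure.** It converts a deterministic policy that is optimal in an estimated model into a deterministic policy that generalizes (Algorithm 2).
- **An efficient reduction to planning.** No optimization over a confidence set is needed. For the flat buffer, the whole learner runs in polynomial time (Theorem 3).

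## 2 Related Work

### 2.1 Quantile and Weighted-Quantile Objectives

Li, Zhong and Brandeau [18] study quantile planning in known models. Regret for the point quantile is studied in [2] under a margin condition and in [1] through buffering. A deep RL method for the buffered objective appears in [3].

For weighted quantiles, Bastani et al. [5] obtain regret proportional to $S^{3/2}\sqrt{AT}$, in a model with stationary transitions and random rewards. Chen et al. [10] obtain $\sqrt T$ bounds for Lipschitz risk measures under function approximation. Both rely on a planning oracle. For conditional value-at-risk (CVaR), the leading-order minimax rate is known [11, 24]. Those proofs write CVaR as a maximum of expected utilities, which is impossible for a buffer with $\beta<\tau$.

### 2.2 Optimism and Minimax Regret

We use the total-variance argument of Azar, Osband and Munos [4], and we augment the state with the accumulated reward as in [6]. Sending uncertain transitions to a special state follows [5]. To decouple estimated value functions from the data, we use the union bound over visit-count *profiles* of Zhang, Chen, Lee and Du [25].

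### 2.3 Deterministic Policies, Rounding and Testing

Approximate planning with several linear criteria is studied in [19, 20], and our planner for the flat buffer uses the same rounding technique. Lemma 2 is a Shapley–Folkman-type statement [22], proved by iterated rounding in the manner of [7, 16].

The lower bound combines the MDP skeleton of Domingues et al. [13], Paninski's paired perturbations [21], and the moment-matching priors of [9, 17]. The underlying difficulty of estimating an $\ell_1$ distance is known from [15, 23].

## 3 Preliminaries

The MDP has stages $h=0,\dots,H-1$ and a fixed initial state. The kernels $P_h(\cdot\mid s,a)$ are unknown, and the rewards $r_h(s,a)\in[0,1]$ are known. We call $e=(h,s,a)$ a *row* and write $D=SAH$. Let $\Pi_{\rm det}$ be the class of deterministic history-dependent policies, let $R^\pi$ be the total reward of $\pi$, and let $Q_u(X)=\inf\{x:\mathbb P(X\le x)\ge u\}$.

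**Definition 1 (Weighted quantile).** A *weight* is a bounded probability density $w$ on $[0,1]$. Put $L=\sup w$ and

$$Q^w(X)=\int_0^1w(u)\,Q_u(X)\,du .$$

A *concave buffer* is a weight that is concave on $[\alpha,\tau]$ and zero elsewhere, where $0<\alpha=\tau-\beta<\tau<1$. The *flat buffer*, $w=1/\beta$ on $[\alpha,\tau]$, gives the lower-buffered quantile of [1].

Set $G(z)=\int_z^1w$. Since $Q_u(R)>y$ exactly when $\mathbb P(R\le y)<u$,

$$Q^w(R^\pi)=\int_0^HG\big(\mathbb P(R^\pi\le y)\big)\,dy. \tag{1}$$

In episode $t$, the learner chooses $\pi^t\in\Pi_{\rm det}$ and observes one trajectory. As in [1], it may use private randomness when choosing. Its regret is

$$\operatorname{Reg}_w(T)=\sum_{t=0}^{T-1}\Big(\max_{\pi\in\Pi_{\rm det}}Q^w(R^\pi)-Q^w(R^{\pi^t})\Big).$$

**Definition 2 (Upward modulus).** For $t\ge0$, let

$$\omega(t)=Lt+\sup\{w(v)-w(u):\ 0\le u\le v\le1,\ v-u\le t\}.$$

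For $T\ge D$, let

$$m=\min\big\{S,\lfloor(T/D)^{1/3}\rfloor\big\},\qquad \Gamma=\max_{1\le k\le m}\sqrt k\,\omega(1/k).$$

The function $\omega$ is nondecreasing and subadditive. Downward jumps of $w$ do not contribute to it.

## 4 Optimistic Learning with Stabilized Planning

### 4.1 The Algorithm

In this subsection and in the proof of the upper bound, we divide $w$ by $L$, and with it $G$, $\omega$ and $\Gamma$. Thus $0\le w\le1$ and $t\le\omega(t)\le1+t$. For $\delta\in(0,1/2]$ and a large absolute constant $C_0$, set

$$\iota=\Big\lceil C_0\log\frac{SAHT}{\delta}\Big\rceil,\quad \varepsilon=\sqrt{\frac DT},\quad M=\begin{cases}m,&m<S,\\ T,&m=S,\end{cases}\quad \eta=\frac1M,\quad \xi=4\iota^2\omega(\eta).$$

The notation $\lesssim$ hides an absolute constant times an absolute power of $\iota$. We write $\|\cdot\|$ for the supremum norm and put $\Lambda(t)=t\,\omega(t)$.

**Return laws.** Round the rewards down to multiples of $1/T$. The normalized return $X=R/H$ then lies in the grid $\mathcal G=\{0,1/J,\dots,1\}$, where $J=HT$. A *distribution function* is a nondecreasing map $F:\mathcal G\to[0,1]$. We allow $F(1)<1$, and the missing mass represents killed episodes.

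For $c\in\mathbb R^{\mathcal G}$, the pairing $\langle c,F\rangle=\sum_xc(x)F(x)$ is the expectation of the utility $f_c(X)=\sum_{x\ge X}c(x)$, with utility $0$ on killed episodes. Let

$$\mathcal N_k=\{c\in(\mathbb Z/k)^{\mathcal G}:\|c\|_1\le1\}.$$

**The killed model.** Let $n=n_t(e)$ be the largest power of two that does not exceed the number of visits to $e$ before episode $t$, with $n=0$ if there were none. Let $\widehat P_e$ be the empirical law of the first $n$ successors observed at $e$. Define

$$\kappa_e=\min\Big\{1,\frac{\lceil5\iota/\varepsilon\rceil}{n}\Big\},\qquad \widetilde P_e=(1-\kappa_e)\widehat P_e .$$

Under $\widetilde P$, a visit to $e$ kills the episode with probability $\kappa_e$. We write $F^\pi$ and $\widetilde F^\pi$ for the distribution functions of $X$ under $P$ and $\widetilde P$. The optimistic objective is

$$\Psi(F)=\frac1{5J}\sum_{x\in\mathcal G,\ x<1}G(F(x))+\frac45\big(1-F(1)\big).$$

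By (1), $\Psi(F^\pi)=Q^w(R^\pi)/(5H)$.

> **Algorithm 1 (Optimistic stabilized learning).** In each episode $t$:
>
> 1. Form $\widetilde P$.
> 2. Find $\pi_0\in\Pi_{\rm det}$ that maximizes $\Psi(\widetilde F^{\pi})$ to within $\eta^2$. Put $F_0=\widetilde F^{\pi_0}$.
> 3. Apply Algorithm 2 to $\pi_0$, and execute its output $\pi^t$.

The policy $\pi_0$ may fit the sampling noise at every successor state. Algorithm 2 keeps its decisions on likely histories and replaces the others by policies from a small family.

For $c\in\mathbb R^{\mathcal G}$ and a history $u$, let $V_c^\pi(u)=\langle c,\widetilde F^\pi(\cdot\mid u)\rangle$. Backward induction, with fixed tie-breaking, gives a policy $\sigma_c$ that maximizes this value at every history. Both $\sigma_c$ and its value $V^*_c$ depend only on the *augmented state*: the stage, the state and the accumulated reward.

> **Algorithm 2 (Stabilization).**
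>
> 1. **Linearize.** Scan the grid points $x<1$ from left to right. Begin a new run at $x$ if $\lfloor MF_0(x)\rfloor$ differs from its value at the start of the current run, or if $w(F_0(x))$ is more than $\omega(\eta)$ below its value there. Let $\bar w(x)$ be the value of $w\circ F_0$ at the start of the run containing $x$, rounded down to a multiple of $\eta$. Put $g(x)=-\bar w(x)/(5J)$ for $x<1$, and $g(1)=-4/5$.
> 2. **Split.** Let $p(u)$ be the probability of history $u$ under $(\pi_0,\widetilde P)$. Call $u$ *heavy* if $p(u)\ge\eta$ and *light* otherwise. An *exit* is a light one-step extension $us'$ of a heavy history under $\pi_0$. Exits of probability zero are included.
> 3. **Mix.** For $K=\lceil2M^2\log(2|\mathcal G|)\rceil$ rounds, run Hedge over the signed unit vectors of $\mathbb R^{\mathcal G}$. In round $k$, round Hedge's mean vector to $c_k\in\mathcal N_M$ by Lemma 1. Let $F_k$ be the distribution function under $\widetilde P$ of the policy that follows $\pi_0$ until an exit and $\sigma_{g+\xi c_k}$ afterwards. Give Hedge the loss $c\mapsto\langle c,F_k-F_0\rangle$.
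> 4. **Hash.** Draw independent uniform labels $\phi(s')\in[M]$ for all states $s'$. For heavy $u$ and $j\in[M]$, the *block* $(u,j)$ consists of the exits $us'$ with $\phi(s')=j$. Its *mass* is the sum of their probabilities.
> 5. **Round.** Each block contributes the average of $K$ nondecreasing functions to $\bar F=K^{-1}\sum_kF_k$. Use Lemma 2 with the vector $g$ to select one index $k$ for each block. Output the policy that follows $\pi_0$ until an exit and then follows the $\sigma_{g+\xi c_k}$ selected for that exit's block.

**Proposition 1 (Stabilization preserves the plan).** *The vector $g$ lies in a fixed set whose cardinality has logarithm $\lesssim M$, and $\|g\|_1\le1$. Suppose that every block has mass at most $\iota\eta$. Let $\pi$ be the output of Algorithm 2, and put $W=V_g^*-V_g^\pi\ge0$. Then:*

*(a) $\Psi(F)\ge\Psi(F_0)+\langle g,F-F_0\rangle-\Lambda(\|F-F_0\|+\eta)$ for every distribution function $F$.*

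*(b) $\|\widetilde F^\pi-F_0\|\lesssim\eta$ and $\langle g,F_0-\widetilde F^\pi\rangle\le3\xi\eta$.*

*(c) $W(u)\le2\xi$ at light histories, and $W(u)\lesssim\omega(p(u))$ at heavy histories.*

### 4.2 Theoretical Properties

The following statements use the original, unnormalized weight.

#### 4.2.1 High-Probability Regret Upper Bound

**Theorem 1.** *There is an absolute constant $C$ such that, for every weight $w$, every MDP and every $T\ge SAH$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\operatorname{Reg}_w(T)\le \iota^{C}\,\Gamma\,H\sqrt{SAHT}.$$

If $w(v)-w(u)\le L'\sqrt{v-u}$ for all $u\le v$, then $\Gamma\le L+L'$, and the bound has the risk-neutral order. This covers all bounded nonincreasing weights, such as CVaR, and all $1/2$-Hölder weights. For an arbitrary weight, $\Gamma\le2L\sqrt m$.

#### 4.2.2 Information-Theoretic Lower Bound

**Theorem 2.** *For every concave buffer $w$, there is $c_w>0$ with the following property. Let $S\ge16$, $A\ge2$, $H\ge4\log_2S$ and $T\ge SAH$. For every learner there is an MDP on which*

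$$\mathbb E[\operatorname{Reg}_w(T)]\ge\frac{c_w}{\log S}\,\Gamma\,H\sqrt{SAHT}.$$

**Corollary 1 (The critical exponent).** *In the range of Theorem 2, the minimax expected regret of every fixed concave buffer is $\widetilde\Theta(\Gamma H\sqrt{SAHT})$. If $w(\alpha+t)\asymp t^\gamma$ as $t\downarrow0$, where $\gamma\in[0,1]$, this rate is as follows.*

| Lower edge | $SAH\le T\le S^4AH$ | $T\ge S^4AH$ |
|---|---|---|
| $\gamma=0$ (flat) | $H(SAH)^{1/3}T^{2/3}$ | $HS\sqrt{AHT}$ |
| $0<\gamma<1/2$ | $H(SAH)^{(1+\gamma)/3}T^{(2-\gamma)/3}$ | $HS^{1-\gamma}\sqrt{AHT}$ |
| $\gamma\ge1/2$ (semicircle, triangle) | $H\sqrt{SAHT}$ | $H\sqrt{SAHT}$ |

#### 4.2.3 Computational Complexity

**Theorem 3.** *Given $\omega(\eta)$ and a planner that supplies $F_0$ and the actions of $\pi_0$, Algorithm 1 uses polynomially many arithmetic operations, evaluations of $w$, and linear programs of polynomial size. For the flat buffer, the planner can also be implemented in polynomial time. The polynomials are in $S,A,H,T$.*

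This is consistent with the PP-hardness of exact evaluation proved in [1], because inverse-polynomial planning accuracy suffices.

## 5 Discussion

### 5.1 Why the Threshold Is One Half

A deterministic policy cannot divide a history between two actions. At a history of probability $p$, an optimal policy may therefore decline a first-order improvement of size about $\omega(p)$.

Suppose a row has $k$ equally likely successors and has been sampled $n$ times. Each successor probability has error about $(kn)^{-1/2}$, so these discrete choices are exposed to a total error of $\sqrt k\,\omega(1/k)/\sqrt n$. This is $O(n^{-1/2})$ for all $k$ exactly when $\omega(t)=O(\sqrt t)$. For $k>n^{1/3}$, rounding is cheaper than estimating each successor, which explains the range of $k$ in $\Gamma$.

### 5.2 Comparison with Prior Work

For the flat buffer, Theorem 1 improves the buffered-regret bound implicit in [1] by a factor of order $\sqrt{HS/m}$. Theorem 2, with $H=\lceil4\log_2S\rceil$ and $T=S^4AH$, shows that no learner attains $\widetilde O(H^2\sqrt{SAT})$ for this objective.

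Tapering keeps the link to the point quantile. Every weight supported on $[\tau-\beta,\tau]$ satisfies $Q_{\tau-\beta}\le Q^w\le Q_\tau$. It agrees with $Q_\tau$ for all policies once $\beta$ is at most the plateau threshold $\rho_\tau$ of [1].

### 5.3 Scope and Future Research

Our lower bound concerns regret in the smoothed objective with deterministic policies. It does not apply to point-quantile regret, or to policies whose return law includes their own randomization.

The bounds match in $S,A,H,T$ for each fixed concave buffer. We do not claim optimal dependence on $\tau$ and $\beta$, and for CVaR the bounds of [11, 24] have better dependence on the risk level. Efficient planning for tapered buffers is not addressed here.

## References

1. M. Alipour-Vaezi, H. Zhong, S. Khodadadian. Risk-sensitive reinforcement learning with smoothed quantile objectives. arXiv:2608.22227, 2026.
2. M. Alipour-Vaezi, H. Zhong, K.-L. Tsui, S. Khodadadian. Optimistic reinforcement learning with quantile objectives. arXiv:2511.09652, 2025.
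3. M. Alipour-Vaezi, S. Khodadadian. Deep reinforcement learning with buffered quantile objectives. arXiv:2609.21327, 2026.
4. M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
5. O. Bastani, Y. J. Ma, E. Shen, W. Xu. Regret bounds for risk-sensitive reinforcement learning. NeurIPS, 2022.
6. N. Bäuerle, J. Ott. Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.*, 2011.
7. J. Beck, T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 1981.
8. S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
9. T. T. Cai, M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
10. Yu Chen, X. Zhang, S. Wang, L. Huang. Provable risk-sensitive distributional reinforcement learning with general function approximation. arXiv:2402.18159, 2024.
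11. Yuanlong Chen. Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960, 2026.
12. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
13. O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
14. J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoret. Comput. Sci.*, 2009.
15. J. Jiao, Y. Han, T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.
16. N. Karmarkar, R. M. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS, 1982.
17. O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
18. X. Li, H. Zhong, M. L. Brandeau. Quantile Markov decision processes. *Oper. Res.*, 2022.
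19. S. Mannor, J. N. Tsitsiklis. Mean-variance optimization in Markov decision processes. ICML, 2011.
20. J. McMahan. Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183, 2024.
21. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
22. R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 1969.
23. G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.
24. K. Wang, N. Kallus, W. Sun. Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. ICML, 2023.
25. Z. Zhang, Y. Chen, J. D. Lee, S. S. Du. Settling the sample complexity of online reinforcement learning. arXiv:2307.13586, 2023.

## Appendix

**Conventions.** "With high probability" means that the failure probability is at most $e^{-\iota}$ times a fixed polynomial in $S,A,H,T$. For large $C_0$, all such failures together have probability at most $\delta$.

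At a row with $n$ samples in use, put $d=\widehat P_e-P_e$ and $n^+=\max\{1,n\}$, with $d=0$ if $n=0$. Call $y\in\mathbb R^S$ *$\chi$-regular* at $(e,n)$ if

$$|d\cdot y|\le\sqrt{2\chi\operatorname{Var}_{P_e}(y)/n^+}+\chi\|y\|/n^+ .$$

By Bernstein's inequality [8, Theorem 2.10], a fixed $y$ is $\chi$-regular with probability at least $1-2e^{-\chi}$.

When we analyze one episode, $\mathbb E$ averages over a fresh trajectory of histories $u_0,\dots,u_H$ under the executed policy $\pi$ and the true kernel. All other quantities are held fixed. For a function $v$ on histories, $v_u$ is the vector $s'\mapsto v(us')$. Row quantities such as $P,\widetilde P,d,\kappa$ refer to the row used at $u$.

Lemma 3 supplies numbers $\chi_{e,n}\ge1$. Put $z=\chi_{e,n}/n^+$ and $b=b_t=\mathbb E\sum_hz$. Then

$$|(P-\widetilde P)y|\le|d\cdot y|+\kappa\|y\|,\qquad \mathbb E\sum_h\kappa\lesssim b/\varepsilon. \tag{2}$$

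### Proof of Theorem 1

Work on the events of Lemmas 3, 5 and 7, and fix an episode. The parameter choices give

$$m^{3/2}\le1/\varepsilon,\qquad \eta\le\min\{1/m,\ 3\sqrt m\,\varepsilon\},\qquad \omega(1/m)\le\Gamma/\sqrt m,\qquad\Gamma\ge1. \tag{3}$$

For the second inequality when $m<S$, use $T/D<(m+1)^3\le8m^3$. In particular, $\xi\lesssim\Gamma/\sqrt m$.

Define $\operatorname{Err}(v)=\mathbb E\sum_h|(P-\widetilde P)v_{u_h}|$. Telescoping $V_c^\pi$ along the true trajectory gives

$$|\langle c,F^\pi-\widetilde F^\pi\rangle|\le\operatorname{Err}(V_c^\pi). \tag{4}$$

**Step 1: error in the return law.** Let $v=\widetilde F^\pi(x\mid\cdot)$ for some $x\in\mathcal G$. On light histories, apply Lemma 6 from the exit time, with one level, $a_1=1$ and $q=m$. Its regularity hypothesis is Lemma 3(b).

At a heavy history, at most $m$ successors are heavy. The restriction of $v_u$ to them therefore has Euclidean norm at most $\sqrt m$, and Lemma 7(b,c) gives $|d\cdot v_u|\lesssim\sqrt m\,\ell_u$. Summing and using (2)–(4),

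$$\|F^\pi-\widetilde F^\pi\|\lesssim\sqrt{mb}+b/\varepsilon. \tag{5}$$

**Step 2: error in the direction $g$.** Write $V_g^\pi=V_g^*-W$.

We treat $V_g^*$ by chaining. Put $g_0=0$. For $1\le k\le\iota$, Lemma 1 gives $g_k\in\mathcal N_{2^k}$ with $\|f_g-f_{g_k}\|\le2^{-k}$. Hence $|V^*_{g_k}-V^*_{g_{k-1}}|\le a_k:=3\cdot2^{-k}$. By Lemma 3(c), Lemma 6 applies from time $0$ with $q=3$. The remainder $V_g^*-V^*_{g_\iota}$ is bounded by $1/(HT)$. Therefore

$$\operatorname{Err}(V_g^*)\lesssim\sqrt b+b/\varepsilon+1/T.$$

On light histories, $W/(2\xi)$ takes values in $[0,1]$, and $\widetilde PW_u\le W(u)$. Lemma 6, applied as in Step 1, bounds the light part of $\operatorname{Err}(W)$ by $\lesssim\xi(\sqrt{mb}+b/\varepsilon)$.

At a heavy history $u$, the $i$-th most likely heavy successor has probability at most $1/i$. Proposition 1(c) therefore gives

$$\sum_{s':\,us'\text{ heavy}}W(us')^2\lesssim\sum_{i\le m}\omega(1/i)^2\le\sum_{i\le m}\frac{\Gamma^2}i\lesssim\Gamma^2.$$

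By Lemma 7(b,c), $|d\cdot W_u|\lesssim(\Gamma+\xi\sqrt m)\ell_u\lesssim\Gamma\ell_u$. We sum these bounds using $|W|\le2$, (2)–(4) and $\sqrt b\le\varepsilon+b/\varepsilon$. The result is

$$|\langle g,F^\pi-\widetilde F^\pi\rangle|\lesssim\Gamma(\varepsilon+b/\varepsilon). \tag{6}$$

**Step 3: the remainder term.** Put $r=\|F^\pi-F_0\|+\eta\le2$. By (5) and Proposition 1(b), either $r\lesssim b/\varepsilon$ or $r\lesssim\eta+\sqrt{mb}$. In the first case, $\Lambda(r)\le3r\lesssim b/\varepsilon$. In the second, subadditivity gives $\omega(r)\le(1+mr)\,\omega(1/m)$, so by (3)

$$\Lambda(r)\le\frac{\Gamma}{\sqrt m}(r+mr^2)\lesssim\frac\Gamma{\sqrt m}\big(\eta+\sqrt{mb}+m^2b\big)\lesssim\Gamma(\varepsilon+b/\varepsilon).$$

**Step 4: summation.** Combine Lemma 5, Proposition 1(a,b), (6) and Step 3, noting that $\xi\eta\lesssim\Gamma\varepsilon$. This gives

$$\max_{\pi'\in\Pi_{\rm det}}\Psi(F^{\pi'})-\Psi(F^{\pi^t})\lesssim\Gamma(\varepsilon+b_t/\varepsilon).$$

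By Lemma 3(d), the sum over $t$ is $\lesssim\Gamma(T\varepsilon+D/\varepsilon)=2\Gamma\sqrt{DT}$. Multiply by $5H$ and undo the normalization of $w$. Rounding the rewards moved every quantile by at most $H/T$, which adds at most $2H$ to the regret. ∎

### Proof of Theorem 2

Let $k^*$ attain the maximum defining $\Gamma$, and put $k=\lceil k^*/16\rceil$. Then $k\le S/8$, $k^3\le T/D$ and $\sqrt k\,\omega(1/k)\ge\Gamma/4$.

**The skeleton.** We use the following states:

- one waiting state, which is the initial state;
- a complete binary tree with $2^j\in(S/8,S/4]$ leaves;
- $2k$ decision states $(i,\pm)$, for $i\in[k]$;
- three absorbing states.

There are at most $S$ of these. Any remaining states are unreachable.

The agent chooses at which of the first $\lfloor H/4\rfloor$ stages to leave the waiting state for the root, and it must leave by the last of them. It then walks deterministically to a leaf of its choice and takes an action. Call the resulting triple (departure time, leaf, action) an *arm*. The number $N$ of arms satisfies $\max\{32,D/64\}\le N\le D$.

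Put $n=\lceil10T/N\rceil$ and $\Delta=\sqrt{c_1k/n}$, with $c_1\le1/16$ from Lemma 8. Since $T/D\le n\le641\,T/D$, we have $\Delta\le1/(4k)$. Each arm has an unknown parameter $\theta\in[-1,1]^k$ and leads to decision state $(i,\pm)$ with probability

$$p_\theta(i,\pm)=\frac{1\pm\Delta\theta_i}{2k}.$$

From a decision state the process moves to an absorbing state. It arrives by stage $\lfloor H/4\rfloor+j+2\le H/2$. During the last $H'=\lfloor H/2\rfloor$ stages, the absorbing states pay $0$, $1/2$ and $1$ per stage. All other rewards are zero.

**The decision states.** Let $\varphi(t)=w(\alpha+t)$, and define

$$\zeta=\min\{\alpha,\beta/8\},\qquad \lambda=\frac{\varphi(\zeta/4k)}{8L},\qquad q_0=\frac{1+\Delta}2 .$$

For $x\in[-1,1]$, define a law on $\{0,H'/2,H'\}$ by

$$\mathbb P(R=0)=\alpha+\zeta x,\qquad\mathbb P(R\le H'/2)=\alpha+\beta/2-\lambda\zeta x.$$

At a decision state, action $1$ produces the law with $x=1-q_0$. Every other action produces the law with $x=-q_0$.

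A deterministic policy amounts to an arm and the set $I$ of decision states at which it takes action $1$. Its return has the above law with $x=p_\theta(I)-q_0$. By (1), its value is $(H'/2)\psi(x)$, where

$$\psi(x)=G(\alpha+\zeta x)+G(\alpha+\beta/2-\lambda\zeta x).$$

On $[-1,0]$ the first term is constant, so by Lemma 9 the function $\psi$ increases with slope at least $\frac38L\lambda\zeta$. For $x\ge1/(4k)$, Lemma 9 gives $\int_0^{\zeta x}\varphi\ge\frac12\zeta x\,\varphi(\zeta x)\ge\frac14\zeta x\,\varphi(\zeta/4k)$. Hence

$$\psi(x)-\psi(-\Delta)\le-\tfrac14\zeta x\,\varphi(\zeta/4k)+2L\lambda\zeta x=0 .$$

We have $\big|p_\theta(I)-|I|/2k\big|\le\Delta\|\theta\|_1/(2k)\le\Delta/2$. There are three cases:

- If $|I|>k$, then $x\ge1/(4k)$.
- If $|I|<k$, then $x\le-\Delta$.
- If $|I|=k$, then $x\in[-\Delta,0]$.

An optimal $I$ therefore takes the likelier state from each pair. The best value on an arm is

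$$\frac{H'}2\,\psi\Big(-\frac\Delta2\Big(1-\frac{\|\theta\|_1}k\Big)\Big). \tag{7}$$

**The testing argument.** Take $\mu_0,\mu_1$ from Lemma 8. Under $\mathbb P_0$, draw the parameters of all arms independently from $\mu_0$. Some arm $a$ is played $N_a$ times with $\mathbb E_0N_a\le T/N$, so $\mathbb P_0(N_a<n)\ge9/10$.

Under $\mathbb P_a$, draw the parameter of arm $a$ from $\mu_1$ instead. Generate the successors of each arm in advance. The event $\{N_a<n\}$ is determined by the first $n$ successors of arm $a$, together with independent randomness whose law is the same under both priors. Lemma 8 therefore gives $\mathbb P_a(N_a<n)\ge2/5$.

On this event, other arms are played at least $T/2$ times. By (7) and Lemma 8, each such episode costs at least

$$\frac{H'}2\cdot\frac38L\lambda\zeta\cdot\frac\Delta2\cdot\frac{c_1}{\log2k}.$$

Lemma 9 and subadditivity give $8L\lambda\ge\omega(1/k)/(3\lceil4/\zeta\rceil)$. The expected regret under $\mathbb P_a$ is thus at least a $w$-dependent constant times $H\sqrt{DT}\,\sqrt k\,\omega(1/k)/\log S$. Some MDP in the support of the prior has at least this expected regret. ∎

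### Proof of Theorem 3

There are at most $(H+1)M$ heavy histories and $HSM$ exits, and $M\le T$. Each $\sigma_c$ and its return laws are computed by backward induction over polynomially many augmented states. Lemma 2 uses logarithmically many linear programs of polynomial size. This proves the first claim.

For the normalized flat buffer, $G(z)=\min\{\beta,(\tau-z)_+\}$. For grid points $a\le a'$, with the convention $F(-1/J)=0$, define

$$B_{a,a'}(F)=\beta a+\frac1J\sum_{a\le x<a'}(\tau-F(x))-a\big(F(a-\tfrac1J)-\alpha\big)_+-(a'-a)\big(\alpha-F(a)\big)_+ .$$

Monotonicity of $F$ gives three bounds:

- For $x<a$, $G(F(x))\ge\beta-(F(a-1/J)-\alpha)_+$.
- For $a\le x<a'$, $G(F(x))\ge\tau-F(x)-(\alpha-F(a))_+$.
- For $x\ge a'$, $G(F(x))\ge0$.

Hence $B_{a,a'}(F)\le J^{-1}\sum_{x<1}G(F(x))$. Equality holds when $a$ and $a'$ are the first grid points at which $F$ reaches $\alpha$ and $\tau$, taking $1$ if there is no such point. So $\Psi$ is a maximum, over polynomially many pairs $(a,a')$, of a $2$-Lipschitz function of the four linear statistics

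$$J^{-1}\sum_{a\le x<a'}F(x),\qquad F(a-1/J),\qquad F(a),\qquad F(1).$$

Fix a pair and work backward through the stages. At each augmented state, store a list of continuation policies together with their exact vectors of statistics in $[0,1]^4$. For each action, add the successor states one at a time. At each addition, form all sums of a stored partial sum and $\widetilde P(s')$ times a stored successor vector. After each addition, and again after merging the actions, keep one vector per cube of side $\eta^2/(2H(S+1))$.

Each pruning loses at most one side length, and errors inherited from successors are averaged. Every achievable root vector is therefore within $\eta^2/2$ of a stored one. The lists have polynomial size, and the best stored policy is $\eta^2$-optimal. That policy is a pointer graph of polynomial size, from which $F_0$ is computed by backward induction. ∎

### Proof of Proposition 1

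At most $M$ runs begin because $\lfloor MF_0\rfloor$ changes. By subadditivity, the starting value of $w\circ F_0$ rises by at most $2M\omega(\eta)$ in total across these transitions. Every other new run lowers it by more than $\omega(\eta)\ge\eta$. Since $0\le w\le1$, there are at most $3M$ such runs.

Thus $\bar w$ has at most $4M+1$ runs, with values in $\{0,\eta,\dots,1\}$. This bounds the number of possible $g$. Clearly $\|g\|_1\le1$.

**(a)** For $z,z'\in[0,1]$ in either order, the definition of $\omega$ gives

$$G(z')-G(z)\ge-w(z)(z'-z)-\Lambda(|z'-z|).$$

By construction, $|\bar w(x)-w(F_0(x))|\le\omega(\eta)+\eta\le2\omega(\eta)$. With $r=\|F-F_0\|$, the total error is at most $(\Lambda(r)+2r\omega(\eta))/5\le\Lambda(r+\eta)$. This proves (a).

The planner is optimal to within $\eta^2\le\Lambda(\eta)$. Hence (a) implies

$$\langle g,\widetilde F^{\pi'}-F_0\rangle\le2\Lambda\big(\|\widetilde F^{\pi'}-F_0\|+\eta\big)\qquad\text{for all }\pi'\in\Pi_{\rm det}. \tag{8}$$

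**(b)** Let $r=\|\bar F-F_0\|$ and $s=\eta/(r+\eta)$. Apply Lemma 2 to $F_0+s(\bar F-F_0)$, treating each exit as a separate summand of mass at most $\eta$. The options at an exit are its continuation under $\pi_0$ and the $K$ policies from Step 3. We obtain $\pi'\in\Pi_{\rm det}$ with

$$\|\widetilde F^{\pi'}-F_0\|+\eta\le\iota\eta,\qquad\langle g,\widetilde F^{\pi'}-F_0\rangle\ge s\langle g,\bar F-F_0\rangle.$$

Since $\Lambda(\iota\eta)\le\iota^2\Lambda(\eta)$, inequality (8) yields

$$\langle g,\bar F-F_0\rangle\le\tfrac12\xi(r+\eta). \tag{9}$$

Optimality of $\sigma_{g+\xi c_k}$ gives $\langle g+\xi c_k,F_k-F_0\rangle\ge0$ for each $k$. For losses in $[-1,1]$, Hedge has average regret at most $\sqrt{2\log(2|\mathcal G|)/K}\le\eta$ [12, Theorem 2.2]. The best expert has average loss $-r$, and rounding to $\mathcal N_M$ changes each loss by at most $2\eta$. Averaging over $k$,

$$\langle g,\bar F-F_0\rangle\ge\xi(r-3\eta). \tag{10}$$

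Inequalities (9) and (10) give $r\le7\eta$ and $\langle g,F_0-\bar F\rangle\le3\xi\eta$. By Lemma 2 and the assumption on block masses, Step 5 moves $\bar F$ by $\lesssim\eta$ and does not decrease $\langle g,\cdot\rangle$. This proves (b).

**(c)** Let $\sigma=\sigma_{g+\xi c}$ with $\|c\|_1\le1$. Then $V_g^\sigma+\xi V_c^\sigma\ge V_g^*+\xi V_c^{\sigma_g}$, so $V_g^*-V_g^\sigma\le2\xi$. This proves the claim at light histories.

For heavy $u$, apply (8) to the policy that follows $\pi_0$ but switches to $\sigma_g$ on reaching $u$. We get

$$p(u)\big(V_g^*(u)-V_g^{\pi_0}(u)\big)\le2\Lambda(2p(u))\le8\,p(u)\,\omega(p(u)).$$

Replacing the continuations of $\pi_0$ at the exits loses at most $2\xi$ in conditional value. Hence $W(u)\le8\omega(p(u))+2\xi\lesssim\omega(p(u))$, because $p(u)\ge\eta$. ∎

### Proof of Corollary 1

Apply Theorem 1 with $\delta=1/T$, together with Theorem 2. By Lemma 9, $\omega(1/k)\asymp k^{-\gamma}$, so $\Gamma\asymp m^{(1/2-\gamma)_+}$. Substituting the definition of $m$ gives the table. ∎

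### Technical Lemmas

**Lemma 1 (Sparse nets).** *We have $|\mathcal N_k|\le(2|\mathcal G|+1)^k$. If $\|c\|_1\le1$, one can compute $c'\in\mathcal N_k$ with $\|f_c-f_{c'}\|\le1/k$.*

*Proof.* Each element of $\mathcal N_k$ is an average of $k$ signed unit vectors or zeros, which gives the count.

To construct $c'$, scan the grid from right to left, starting both utilities at $0$. After each change in $f_c$, move $f_{c'}$ toward it in steps of $1/k$ until they differ by less than $1/k$. By induction, the variation of $f_{c'}$ so far, plus the current difference, is at most the variation of $f_c$ so far. Thus $\|c'\|_1\le\|c\|_1$. ∎

**Lemma 2 (Rounding distribution functions).** *For $i\in[N]$, let $\mathcal F_i$ be a finite family of nondecreasing functions $\mathcal G\to[0,\mu]$, and let $F_i\in\operatorname{conv}\mathcal F_i$. For any $g$, there are $F_i'\in\mathcal F_i$ such that*

$$\Big\|\sum_i(F_i'-F_i)\Big\|\le8\mu\log_2(2N),\qquad\Big\langle g,\sum_i(F_i'-F_i)\Big\rangle\ge0.$$

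*Proof.* Suppose that $n\ge8$ indices still have fractional convex weights, and let $\Sigma\le n\mu$ be the sum of their functions. Cut $\mathcal G$ into the maximal intervals on which $\lfloor\Sigma/8\mu\rfloor$ is constant. These intervals have at most $n/4+2\le n/2$ endpoints.

Maximize $\langle g,\cdot\rangle$ over the convex weights of these $n$ indices, subject to preserving $\Sigma$ at those endpoints. An optimal vertex has at most $n+n/2$ nonzero weights, so at most $n/2$ indices remain fractional. The old and new sums are both nondecreasing and agree at the ends of each interval. They therefore differ by at most $8\mu$.

Repeat this at most $\log_2N$ times. When fewer than eight fractional indices remain, give each the member of its family that maximizes $\langle g,\cdot\rangle$. ∎

**Lemma 3 (Concentration).** *With high probability there are numbers $\chi_{e,n}\ge1$ for which the following hold at every row in every episode. Value functions are viewed as vectors in the successor state, with the accumulated reward fixed.*

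*(a) Every coordinate vector is $\iota$-regular.*

*(b) Let $\sigma=\sigma_{g+\xi c}$, where $g$ is a possible output of Step 1 and $c\in\mathcal N_M$. Let $v$ be $1$, $\widetilde F^\sigma(x\mid\cdot)$ or $(V_g^*-V_g^\sigma)/(2\xi)$. If the set $U$ omits at most $m$ states, then $\mathbf 1_Uv$ is $m\chi_{e,n}$-regular. If $m=S$, every vector is $m\chi_{e,n}$-regular.*

*(c) For $1\le k\le\iota$, $c\in\mathcal N_{2^k}$ and $c'\in\mathcal N_{2^{k-1}}$, the vector $V_c^*-V_{c'}^*$ is $2^k\chi_{e,n}$-regular.*

*(d) $\sum_tb_t\lesssim D$.*

*Proof.* Generate an independent list of i.i.d. successors for each row in advance. Part (a) is a union bound. By (a) and Cauchy–Schwarz applied to $d\cdot(y-Py)$, every vector is $2S\iota$-regular.

A *profile* is a possible array $(n_t(e))_{t,e}$. It is determined by the times at which each row reaches each power of two, so there are at most $e^{D\iota^2}$ profiles. Fix one. Together with the lists, it defines all $T$ killed models.

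Let $\mathcal C^0_e$ be the class of vectors in (b), over all these models. We use this class only when $m<S$, in which case $M=m$. Let $\mathcal C^k_e$ be the class in (c). By Proposition 1 and Lemma 1, their sizes have deterministic bounds $B_0$ and $B_k$ with $\log B_0\lesssim m$ and $\log B_k\lesssim2^k$. For a row at stage $h$, the classes depend only on the lists at later stages.

Let $\chi^k_{e,n}$ be the least $\chi\ge0$ for which all of $\mathcal C^k_e$ is $\chi$-regular at $(e,n)$. Condition on the later lists. The variables $\chi^k_{e,n}$ are then independent across the rows of stage $h$, and $\mathbb P(\chi^k_{e,n}>x)\le2B_ke^{-x}$. Hence $\exp(\chi^k_{e,n}/2)$ has conditional mean at most $\sqrt{8B_k}$.

Integrating out stages $0,1,\dots$ in turn shows that $\exp(\sum_e\chi^k_{e,n}/2)$ has mean at most $(8B_k)^{D/2}$. Markov's inequality and a union bound give, with high probability,

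$$\sum_e\chi^k_{e,n}\le D\log(8B_k)+2D\iota^2+2\iota$$

for all profiles, all $k$, and all powers of two $n\le T$. For the realized profile, put $\chi_{e,0}=1$ and

$$\chi_{e,n}=2\iota+\frac{\chi^0_{e,n}}m+\sum_{k\ge1}2^{-k}\chi^k_{e,n},$$

omitting the middle term if $m=S$. Then (b) and (c) hold, and $\sum_{e,n}\chi_{e,n}\lesssim D$.

For (d), let $Y_t$ indicate a visit to $e$ in an episode with $n_t(e)=n$, and let $q_t$ be its conditional probability at the start of that episode. We have $\sum_tY_t\le n^+$. The process $\exp\sum_t((1-1/\mathrm e)q_t-Y_t)$ is a supermartingale, so with high probability $\sum_tq_t\le4\iota n^+$ for all $(e,n)$. Therefore $\sum_tb_t\le4\iota\sum_{e,n}\chi_{e,n}\lesssim D$. ∎

**Lemma 4 (Total variance).** *Let histories evolve under a fixed policy and a stochastic kernel $Q$. Let $h_0$ be a stopping time, and suppose $|v|\le a$ from $h_0$ on. Then*

$$\mathbb E_Q\sum_{h\ge h_0}\operatorname{Var}_Q(v_{u_h})\le a^2+2a\,\mathbb E_Q\sum_{h\ge h_0}|Qv_{u_h}-v(u_h)|.$$

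*Proof.* Write $\operatorname{Var}_Q(v_u)=[Q(v_u^2)-v(u)^2]+[v(u)^2-(Qv_u)^2]$. The first brackets telescope in expectation to at most $a^2$. The second bracket is at most $2a|Qv_u-v(u)|$. ∎

**Lemma 5 (Optimism).** *With high probability, $\max_{\pi\in\Pi_{\rm det}}\Psi(F^\pi)-\Psi(F_0)\lesssim\varepsilon$ in every episode.*

*Proof.* Let $\pi^*$ attain the maximum. Define its heavy histories and exits under the true kernel, with threshold $1/T$. There are at most $HST$ exits.

Every linear functional of a continuation law is maximized by a deterministic policy that is Markov in the augmented state. By separation, each continuation law lies in the convex hull of the laws of such policies. Lemma 2 therefore gives a fixed policy $\pi^\circ$ with $\|F^{\pi^\circ}-F^{\pi^*}\|\lesssim1/T$ that uses one such Markov policy after each exit.

Let $v=F^{\pi^\circ}(x\mid\cdot)$. As $x$ and $u$ vary, there are only polynomially many distinct vectors $v_u$, and none depends on the data. The empirical Bernstein inequality [14, Theorem 1] states that a fixed $y\in[0,1]^S$ satisfies

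$$|d\cdot y|\le\sqrt{2\iota\operatorname{Var}_{\widehat P}(y)/n}+3\iota/n$$

with probability at least $1-3e^{-\iota}$. The right side is at most $\frac\varepsilon4\operatorname{Var}_{\widehat P}(y)+5\iota/(\varepsilon n)$.

Complete $\widetilde P$ to a stochastic kernel by adding an absorbing killed state, at which $v=0$. Then $(1-\kappa)\operatorname{Var}_{\widehat P}\le\operatorname{Var}_{\widetilde P}$. With high probability, at every history,

$$|\widetilde Pv_u-v(u)|=|(1-\kappa)\,d\cdot v_u-\kappa Pv_u|\le\tfrac\varepsilon4\operatorname{Var}_{\widetilde P}(v_u)+2\kappa.$$

Let $Z$ be the expected sum of the left side under $(\pi^\circ,\widetilde P)$. The expected sum of $\kappa$ is the killing probability $\bar\kappa=1-\widetilde F^{\pi^\circ}(1)$. Lemma 4 gives $Z\le\frac\varepsilon4(1+2Z)+2\bar\kappa$, and hence $Z\le\varepsilon/2+4\bar\kappa$.

Telescoping shows that $\|F^{\pi^\circ}-\widetilde F^{\pi^\circ}\|\le\varepsilon/2+4\bar\kappa$. By the definition of $\Psi$,

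$$\Psi(F^{\pi^\circ})\le\Psi(\widetilde F^{\pi^\circ})+\varepsilon/10\le\Psi(F_0)+\eta^2+\varepsilon/10.$$

Finally, $1/T\le\varepsilon$, and $\eta^2\le3\varepsilon$ by (3). ∎

**Lemma 6 (Transfer to the true model).** *Let $h_0$ be a stopping time, let $1\le q\le3m$, and let $k_0\le\iota$. Let $V_0=0,V_1,\dots,V_{k_0}$ be functions on histories, and put $Y_k=V_k-V_{k-1}$. Suppose that, from time $h_0$ on:*

- *$|V_k|\le1$ and $\widetilde P(V_k)_u\le V_k(u)$;*
- *$|Y_k|\le a_k\le2$;*
- *$(Y_k)_u$ is $(q\chi_{e,n}/a_k)$-regular.*

*Then*

$$\mathbb E\sum_{h\ge h_0}|(P-\widetilde P)(V_{k_0})_{u_h}|\lesssim\sqrt{qb}+b/\varepsilon.$$

*Proof.* All time sums start at $h_0$. Put

$$E_k(u)=(P-\widetilde P)(Y_k)_u,\qquad Z=\sum_k\mathbb E\sum_h|E_k(u_h)|,\qquad \operatorname{gap}_k(u)=V_k(u)-\widetilde P(V_k)_u\ge0.$$

It suffices to bound $Z$. Telescoping under $P$ gives $\mathbb E\sum_h\operatorname{gap}_k\le2+Z$. Also,

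$$P(Y_k)_u-Y_k(u)=E_k(u)-\operatorname{gap}_k(u)+\operatorname{gap}_{k-1}(u).$$

Lemma 4 therefore gives

$$\mathbb E\sum_h\operatorname{Var}_P\big((Y_k)_{u_h}\big)\le a_k^2+2a_k(4+3Z)\le a_k(10+6Z).$$

For $\theta\in(0,1]$, regularity, (2) and the AM–GM inequality give

$$|E_k(u)|\le\frac{\theta}{12k_0}\,\frac{\operatorname{Var}_P((Y_k)_u)}{a_k}+\frac{7k_0qz}\theta+2\kappa.$$

Summing over $k$ and $h$,

$$Z\le\frac\theta{12}(10+6Z)+\frac{7k_0^2qb}\theta+2k_0\,\mathbb E\sum_h\kappa.$$

Hence $Z\lesssim\theta+qb/\theta+b/\varepsilon$. Take $\theta=\min\{1,\sqrt{qb}\}$ and use $q\le3/\varepsilon$. ∎

**Lemma 7 (Heavy histories).** *With high probability, in every episode there are numbers $\ell_u\ge0$ with $\mathbb E\sum_{h<H:\,u_h\text{ heavy}}\ell_{u_h}\lesssim\sqrt b+\sqrt m\,b$ such that the following hold. Here $u$ is a nonterminal heavy history and $U=\{s':us'\text{ is an exit}\}$.*

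*(a) Every block has mass at most $\iota\eta$.*

*(b) $|d\cdot y|\lesssim\|y\|_2\,\ell_u$ for every $y$ that vanishes on $U$.*

*(c) $|d\cdot(\mathbf 1_Uv_u)|\lesssim\sqrt m\,\ell_u$ when $v=\widetilde F^\pi(x\mid\cdot)$ or $v=W/(2\xi)$.*

*Proof.* Work on the event of Lemma 3. Let $s^*$ be a most likely successor of $u$ under $\widetilde P$. Let $\nu$ be the true probability that the next state lies in $U$ or differs from $s^*$. Put $\ell_u=\sqrt{z\nu}+\sqrt m\,z$.

A step to a state other than $s^*$ at least halves $p$, and a trajectory exits only once. Thus $\mathbb E\sum_{u_h\text{ heavy}}\nu\le1+\log_2M$. Cauchy–Schwarz gives the stated bound on the sum of the $\ell_u$.

**(a)** Given the data, a block's mass is a sum of independent terms in $[0,\eta]$, with mean at most $\eta$. So $\exp(\text{mass}/\eta)$ has mean at most $\exp(\mathrm e-1)$. Apply Markov's inequality and a union bound.

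Parts (b) and (c) are trivial if $n=0$, so assume $n\ge1$.

**(b)** By Lemma 3(a),

$$|d(s')|\le\sqrt{2\iota P(s')(1-P(s'))/n}+\iota/n. \tag{11}$$

We have $\sum_{s'}P(s')(1-P(s'))\le2(1-P(s^*))\le2\nu$, and $y$ has at most $m$ nonzero entries. Cauchy–Schwarz proves the claim.

**(c)** A $[0,1]$-valued vector supported on $U$ has variance at most $\nu$. If $m=S$, the claim therefore follows from Lemma 3(b). Assume $m<S$, so that $M=m$.

For $k\in[K]$, let $y_k$ be the vector $\mathbf 1_Uv_u$ that would result if every exit used index $k$. Lemma 3(b) gives $|d\cdot y_k|\lesssim\sqrt m\,\ell_u$. The vectors $d,y_1,\dots,y_K$ are determined before the hash is drawn.

For a fixed assignment $k(\cdot):[M]\to[K]$, consider

$$\sum_{s'\in U}d(s')\,y_{k(\phi(s'))}(s').$$

Its terms are independent, and its mean over $\phi$ is $M^{-1}\sum_jd\cdot y_{k(j)}$. Apply Hoeffding's inequality with a union bound over the $K^M$ assignments. With high probability, all these sums are within $\lesssim(m\sum_Ud(s')^2)^{1/2}$ of their means. This includes the assignment selected in Step 5.

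It remains to bound $\sum_Ud(s')^2$. If $P(s')\ge\iota/n$, then (11) gives $d(s')^2\le6\iota P(s')/n$. Otherwise $|d(s')|\le\min\{3\iota/n,\ P(s')+\widehat P(s')\}$. Hence

$$\sum_Ud(s')^2\le\frac{6\iota}n\big(P(U)+\widehat P(U)\big)\lesssim z(\nu+mz),$$

where the last step applies Lemma 3(b) to $\mathbf 1_U$. The deviation is therefore $\lesssim\sqrt m\,\ell_u$. ∎

**Lemma 8 (Two indistinguishable priors).** *There is an absolute constant $c_1\in(0,1/16]$ with the following property. For every $k\ge1$, there are distributions $\mu_0,\mu_1$ on $[-1,1]^k$ and a number $s$ such that:*

*(a) $\|\theta\|_1/k\le s$ almost surely under $\mu_0$, and $\|\theta\|_1/k\ge s+c_1/\log2k$ almost surely under $\mu_1$.*

*(b) If $0<\Delta\le1$ and $n\Delta^2\le c_1k$, the two mixture laws of $n$ i.i.d. samples from $p_\theta$ are within total variation distance $1/2$.*

*Proof.* We use [9, Lemma 1] together with Bernstein's bound on polynomial approximation of $|t|$. For every even $j\ge2$, these give probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $j$, and for which $a:=\int|t|\,d(\nu_1-\nu_0)\ge c/j$, where $c>0$ is absolute. Choose $j=O(\log2k)$ with $(j+1)!\ge128k^2$.

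First take the product priors and a $\operatorname{Poisson}(4n)$ number of samples. The counts in different pairs are independent. Within a pair with parameter $t$, they are independent Poisson variables with means $(2n/k)(1\pm\Delta t)$.

Let $\mathcal L_t$ be the likelihood ratio of one pair relative to $t=0$. Then $\mathbb E_0[\mathcal L_t\mathcal L_{t'}]=\exp(4n\Delta^2tt'/k)$. Since $4n\Delta^2/k\le1$, expanding the exponential and using the matched moments gives

$$\Big\|\int\mathcal L_t\,d(\nu_1-\nu_0)\Big\|_{L^2}^2\le\sum_{i>j}\frac4{i!}\le\frac8{(j+1)!}.$$

The total variation distance over all $k$ pairs is thus at most $k\sqrt{2/(j+1)!}\le1/8$. By Chebyshev's inequality, the Poisson sample size is at least $n$ with probability at least $1/2$, and it is independent of $\theta$. For exactly $n$ samples, the distance is therefore at most $1/4$.

Now condition each product prior on $\|\theta\|_1/k$ being within $a/4$ of its mean. By Chebyshev's inequality, this removes probability at most $4/(ka^2)$. That is at most $1/8$ once $k$ exceeds an absolute constant $k_1$. This proves the lemma for $k>k_1$.

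For $k\le k_1$, use the point masses at $\theta=0$ and $\theta=(1,\dots,1)$. The Kullback–Leibler divergence is at most $n\Delta^2\le c_1k_1$, so Pinsker's inequality gives (b) when $c_1$ is small enough. ∎

**Lemma 9 (Concave buffers).** *Let $w$ be a concave buffer, and put $\varphi(t)=w(\alpha+t)$ for $t\in[0,\beta]$. Then:*

- *$\varphi(ct)\ge c\,\varphi(t)$ for $c\in[0,1]$;*
- *$\varphi(t)\ge\varphi(s)/2$ for $0\le s\le t\le\beta/2$;*
- *$\varphi\ge3L/8$ on $[3\beta/8,5\beta/8]$;*
- *$\varphi(t)/2\le\omega(t)\le3\varphi(t)$ for $0<t\le\beta/2$.*

*Proof.* Concavity and nonnegativity give $\varphi(t)\ge\varphi(s)\,t/s$ for $t<s$, and $\varphi(t)\ge\varphi(s)(\beta-t)/(\beta-s)$ for $t>s$. In particular, $\varphi(t)\ge L\min\{t,\beta-t\}/\beta$. These inequalities prove the first three claims, and also that $Lt\le\varphi(t)$ for $t\le\beta/2$.

The function $\varphi$ is subadditive. So over a distance $t\le\beta/2$, the weight rises by at most $\sup_{s\le t}\varphi(s)\le2\varphi(t)$, which gives $\omega(t)\le3\varphi(t)$. Finally, comparing $\alpha+t$ with a point just below $\alpha$ gives $\varphi(t)\le\omega(2t)\le2\omega(t)$. ∎
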